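# Deep neural networks approximate planar obstacle problems at the rate of the data, without nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution of an obstacle problem is in general not twice continuously differentiable, however smooth the data are. We ask how many weights this singularity costs a deep ReLU³ network, and show that in the plane it costs almost none. For an obstacle of class $C^s$ and a force of class $C^{s-2}$, networks of polylogarithmic depth with $O(n^{1+\eta})$ weights reach the $H^1$ error $O(n^{-(s-1)/2})$, for every noninteger $s>2$ and every $\eta>0$. The rate is optimal up to $\eta$. We assume nothing about the free boundary and impose no sign or nondegeneracy condition on the data. The main step is geometric: for a polynomial right-hand side, the free boundary lies in a set of area $\kappa$ bounded by an algebraic curve of degree $O(\kappa^{-\eta})$, uniformly over all solutions.

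**Keywords:** Obstacle problems; Deep neural networks; Approximation error; Degenerate free boundaries

## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded domain. Given a force $f$, an obstacle $g$ and boundary values $h$, the obstacle problem reads
$$
-\Delta u\ge f,\quad u\ge g,\quad(-\Delta u-f)(u-g)=0\ \text{ in }\Omega,\qquad u=h\ \text{ on }\partial\Omega. \tag{1}
$$
Cheng, Shen, Wang and Liang [1] solve it by minimizing
$$
\mathcal L(v)=\int_\Omega\Big(\tfrac12|\nabla v|^2-fv+\alpha[g-v]_+^2\Big)+\beta\int_{\partial\Omega}(v-h)^2 \tag{2}
$$
over ReLU³ networks. They bound the approximation error by emulating splines, which in the plane gives the $H^1$ rate $n^{-1/2}$ with $n$ weights. Smoother data help this argument very little: even for analytic data, no linear space beats $n^{-3/4}$ (Example 1). Is such a ceiling a property of the networks, or only of the splines?

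Other network methods for (1) are analyzed in [2–4]. Optimal recovery rates, measured in the number of data samples, are given in [5]. One can improve on $n^{-1/2}$ by combining the bounded variation of $\Delta u$ [6] with approximation theorems in Besov spaces such as [7], but the resulting exponent stays bounded as the data become smoother. Theorems on piecewise smooth functions [8] give high orders if the interface is smooth. For $C^\infty$ data, however, the contact set can be any compact set. It can have infinitely many components even under the nondegeneracy condition $\Delta g+f<0$ [9].

For analytic nondegenerate data, the planar free boundary is described by Sakai's theorem [10]; see also [11,12]. Much less is known when $\Delta g+f$ vanishes or changes sign. Particular degenerate forces are treated in [13,14].

In this work we prove that networks attain the rate of the data, up to an arbitrarily small loss in the exponent, for all smooth data (Theorem 2). The proof replaces the data locally by polynomials and then bounds the complexity of the resulting free boundaries (Theorem 1). Away from the zeros of $\Delta g+f$, this bound is a quantitative form of Sakai's theorem, and we use the reflection argument presented in [12]. The difficulty is a free boundary that runs close to a curve of zeros. We handle it with long thin charts, chosen by means of a semialgebraic set that contains every possible contact set.

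Section 2 contains the error analysis and the main theorem. Section 3 gives two examples that yield lower bounds, and Section 4 concludes.

## 2. Error analysis for arbitrary smooth obstacles

Put $w=u-g$ and $\lambda=-\Delta g-f$. For continuous $\lambda$ it is classical [15] that $w\in W^{2,q}_{\rm loc}$ for all $q<\infty$, and
$$
w\ge0,\qquad \Delta w=\lambda\chi_{\{w>0\}}\le\lambda .
$$
We call such a function a *solution for $\lambda$*. Its contact set is $K=\{w=0\}$, and its free boundary $\Gamma$ is the relative boundary of $K$. On $K$ we have $\nabla w=0$, and $\lambda\ge0$ by the strong minimum principle.

We identify $(x,y)$ with $z=x+iy$. The open disc with center $X$ and radius $r$ is $B(X,r)$, and $B_r=B(0,r)$.

### 2.1. Deep neural networks

Networks are feedforward, with activation $\sigma(t)=[t]_+^3$ and an affine output layer, as in [1]. The *size* of a network is the number of its nonzero weights and biases.

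The first lemma reduces approximation to computation on a grid. It uses the familiar devices of bit extraction and simulation of Boolean circuits. Our circuits consist of NAND gates with two inputs.

**Lemma 1.** *Let $\tau=2^{-b}$ with $b\ge2$, and let $v\in C^{1,1/2}(\mathbb R^2)$. Suppose that a circuit with $\mathcal G$ gates and depth $D$ computes, for each $j\in\mathbb Z^2$ with $\tau j\in[-1,2]^2$, a number $c_j$ with $O(b)$ binary digits such that $|c_j-v(\tau j)|\le\tau^2$. Then there is a network $\tilde v$ of depth $C(D+b)$ and size $C(\mathcal G+b)(D+b)$, with rational weights of $O(b)$ digits, such that*
$$\|v-\tilde v\|_{C^1([0,1]^2)}\le C\tau^{1/2}\big(1+\|v\|_{C^{1,1/2}}\big).$$

**Proof.** Let $B$ be the cubic B-spline supported on $[-2,2]$, and set
$$\tilde v=\sum_jc_jB(x/\tau-j_1)B(y/\tau-j_2).$$
With exact coefficients this formula reproduces affine functions, which gives the estimate. It remains to realize $\tilde v$ as a network.

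We have $t^3=\sigma(t)-\sigma(-t)$, and the translates of $t^3$ span the cubic polynomials. So $O(1)$ neurons realize the identity, a product, or the NAND gate $1-xy$. They also realize $B$, and a cubic spline equal to $0$ for $t\le0$ and to $1$ for $t\ge1/16$. Applying this step function $O(b)$ times, and subtracting each digit found, we obtain the binary digits of $\lfloor t\rfloor$ whenever $|t|\le C2^b$ and $\operatorname{dist}(t,\mathbb Z)\ge1/16$.

Hence, for $a=0,\dots,7$, a network $\pi_a$ returns the point of $a+8\mathbb Z$ nearest to $t$, together with its digits, whenever that point is within $7/2$ of $t$. For all $t$ in the relevant range,
$$
\omega_a(t):=B(t-\pi_a(t))\Big(1-\frac{\pi_a(t+1)-\pi_a(t-1)}8\Big)=\sum_{j\in a+8\mathbb Z}B(t-j).
$$
Indeed, let $d=\operatorname{dist}(t,a+8\mathbb Z)$. The second factor is $1$ if $d\le2$ and $0$ if $d\ge7/2$, and the first factor is $0$ in between.

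Feed the digits of $\pi_a(x/\tau)$ and $\pi_{a'}(y/\tau)$ to the circuit, multiply its output by $\omega_a(x/\tau)\omega_{a'}(y/\tau)$, and sum over $a,a'$. The result is $\tilde v$. Carrying values between layers multiplies the size by at most the depth. □

### 2.2. Auxiliary estimates

An *algebraic curve of degree $J$* is the zero set of a nonzero real polynomial of degree at most $J$.

**Definition 1.** A planar set is *$(J,\kappa)$-thin* if it lies in a compact set of area at most $\kappa$ whose boundary is contained in an algebraic curve of degree $J$.

Both parameters add under finite unions. The next lemma is a standard device of Yomdin [16] and Bombieri–Pila [17].

**Lemma 2.** *Let $\gamma$ be continuous on a bounded open interval, with graph in an algebraic curve of degree $J$, and let $m\ge1$. There is a set $Z$ of at most $C_mJ^2$ points, including the endpoints, outside which $\gamma$ is analytic and*
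$$|\gamma^{(j)}(x)|\le C_m\operatorname{dist}(x,Z)^{i-j}\sup|\gamma^{(i)}|,\qquad i\in\{0,1\},\quad i\le j\le m+1 .$$

**Proof.** We may take the defining polynomial $R$ squarefree and without factors depending only on $x$. Away from the common zeros of $R$ and $R_y$ we have $\gamma^{(j)}=R_j/R_y^{2j-1}$, where $\deg R_j\le2jJ$. By Bézout's theorem, removing $C_mJ^2$ points leaves intervals on which each of $\gamma',\dots,\gamma^{(m+2)}$ has constant sign or vanishes identically.

If $|\varphi'|$ is monotone on $[x-d,x+d]$, the mean value theorem gives $|\varphi'(x)|\le2d^{-1}\sup_{[x-d,x+d]}|\varphi|$. Apply this to successive derivatives of $\gamma$. □

Call a complex polynomial *normalized* if its largest coefficient has modulus one. Let $\mathbb B$ be the unit ball of $\mathbb C^2$. Part (b) below adapts a trace argument of Li [18].

**Lemma 3.** *Let $n\ge1$.*

*(a) If $G$ is normalized of degree at most $n$ and $0<\rho<1$, then $\{X\in[-1,1]^2:|G(X)|\le(\rho/4)^{2n}\}$ is $(2n+4,\,8n\rho)$-thin.*

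*(b) If $\mathcal A$ is a pure one-dimensional analytic subset of $\mathbb B$ with area at most $N$, then some normalized $G$ of degree at most $n$ satisfies*
$$|G|^2\le CNn^4\,2^{-n^2/(64N)}\quad\text{on }\mathcal A\cap\tfrac12\mathbb B .$$

**Proof.** (a) Let $P(t)=a\prod(t-t_i)$ have degree at most $n$. Its coefficients are bounded by $|a|\prod(1+|t_i|)$. If $|t|\le1$ and $|t-t_i|\ge\rho$ for all $i$, then $1+|t_i|\le3|t-t_i|/\rho$. So $|P(t)|$ is at least $(\rho/3)^n$ times the largest coefficient.

Write $G=\sum a_j(x)y^j$. Apply this bound first to a normalized $a_j$ and then to $G(x,\cdot)$. It gives $|G|\ge(\rho/3)^{2n}$ outside a set of area $8n\rho$.

(b) On the polynomials of degree at most $n$, a space of dimension $n_*\ge n^2/2$, consider the forms
$$Q_r(G)=\int_{\mathcal A\cap r\mathbb B}|G|^2 .$$
The mean value inequality on analytic curves (see [19]) states that
$$
|G(X)|^2\le\frac{Q_r(G)}{\pi(r-|X|)^2},\qquad X\in\mathcal A\cap r\mathbb B. \tag{3}
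$$
Let $J=\lfloor n_*/(32N)\rfloor$. We claim that $Q_{3/4}(G)\le2^{-J}Q_1(G)$ for some $G\ne0$. We may assume that $J\ge1$ and that $Q_{3/4}$ is positive definite.

Put $r_j=1-j/(4J)$. By (3), a $Q_{r_j}$-orthonormal basis satisfies $\sum_i|G_i(X)|^2\le\pi^{-1}(r_j-|X|)^{-2}$. Therefore
$$
\sum_{j=0}^{J-1}\operatorname{tr}\big(Q_{r_j}^{-1}Q_{r_{j+1}}\big)\le\frac N\pi\sum_{i\ge1}\Big(\frac{4J}i\Big)^2\le16NJ^2 .
$$
The arithmetic–geometric mean inequality, applied to all $n_*J$ eigenvalues, gives
$$\det(Q_1^{-1}Q_{3/4})\le(16NJ/n_*)^{n_*J}\le2^{-n_*J}.$$
The claim follows. Normalize $G$, note that $Q_1(G)\le Nn_*^2$, and apply (3) with $r=3/4$. □

The last estimate is a variant of the Ahlfors–Shimizu formula.

**Lemma 4.** *Let $\Psi\in W^{1,4}_{\rm loc}(B_1)$ be holomorphic outside a relatively closed set $K$. Suppose that on $K$ it equals a polynomial $\Psi_0(x,y)$ of degree at most $k$, and that $|\Psi|,|\Psi_0|\le M$ on $B_1$. Then, for $0<t\le1/2$,*
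$$\int_{B_{1/2}\setminus K}\frac{t^2|\Psi'|^2}{(t^2+|\Psi|^2)^2}\le C(k,M)\log\frac1t .$$

**Proof.** Write $\Psi=a+ib$, $D=t^2+|\Psi|^2$ and $\vartheta=(a\,db-b\,da)/D$. Then $d\vartheta=2t^2D^{-2}da\wedge db$, which off $K$ is twice the integrand.

By the Cauchy–Riemann equations, $\vartheta=\frac12{*d}\log D+\vartheta_0$, where $\vartheta_0=0$ off $K$. Almost everywhere on $K$ we have $\nabla\Psi=\nabla\Psi_0$, and so
$$|\vartheta_0|\le C|\nabla\Psi_0|/(t+|\Psi_0|).$$
On each horizontal or vertical line, the real and imaginary parts of $\Psi_0$ have boundedly many intervals of monotonicity. Integration along these lines gives $\int|\vartheta_0|\le C\log(1/t)$. The area formula and Bézout's theorem give $\int_K|d\vartheta|\le2\pi k^2$.

Finally, for a cutoff $0\le\chi\le1$ equal to one on $B_{1/2}$,
$$\int\chi\,d\vartheta=\frac12\int\Delta\chi\,\log D-\int d\chi\wedge\vartheta_0\le C\log\frac1t.\qquad□$$

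### 2.3. Complexity of the free boundary

In this subsection $p$ is a normalized real polynomial of degree at most $k$, where $k\ge1$. The function $w$ is a solution for $p$ in $B_3$ that vanishes somewhere in $\overline B_1$. Harnack's inequality and interior estimates give $|\nabla w|\le C$ in $B_2$.

Fix an integer $A\ge10$. For a small parameter $\theta>0$, put
$$\varepsilon=\theta^A,\qquad m=10A,\qquad m_1=m\big((k+2)m+2\big).$$
Constants $c,C$ depend only on $k$ and $A$, and $\theta$ is always small enough in terms of $k$ and $A$.

A semialgebraic set has *bounded complexity* if the number and degrees of its defining polynomials are at most $C$. We use quantifier elimination, semialgebraic choice and cylindrical decomposition [20]. Their bounds do not depend on the values of real parameters, such as $\theta$ or the coefficients of $p$.

A *chart* is a complex polynomial $T$ of degree at most $m$ that maps $B_1$ injectively into $B_2$. The function $w\circ T$ is then a solution for the polynomial $p_T=|T'|^2\,p\circ T$.

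**Definition 2.** A *barrier* for $T$ at $X=(x_1,y_1)$ consists of a number $L>0$ and real polynomials $\gamma(x)$, $V(x,y)$ of degree at most $m_1$ with the following properties.

1. We have $0<\gamma\le\theta L$ on $[x_1-L,x_1+L]$. The region $D=\{|x-x_1|<L,\ 0<y<\gamma(x)\}$ contains $X$, and $\overline D\subset B_1$.
2. In $D$ we have $\Delta V\ge p_T$ and $V\le1/\theta$. On the top and bottom sides of $D$ we have $V\le0$.
3. $V(X)>\varepsilon^{20}$.

Let $K^*$ be the set of points of $B_2$ that are not of the form $T(X)$ for a chart $T$ with a barrier at $X$.

**Lemma 5.** *The set $K^*$ is semialgebraic of bounded complexity and contains $K\cap B_2$.*

**Proof.** The first assertion follows by quantifier elimination. Given a barrier, the function
$$V-w\circ T-\frac{2}{\theta\cosh(1/\theta)}\cosh\frac{x-x_1}{\theta L}\,\cos\frac y{\theta L}$$
is subharmonic in $D$ and nonpositive on $\partial D$. Hence $w(T(X))\ge\varepsilon^{20}-4\theta^{-1}e^{-1/\theta}>0$. □

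Next we cover a semialgebraic set by a small number of curved strips.

**Lemma 6.** *Let $E\subset\overline B_1$ be semialgebraic of bounded complexity. Apart from a $(C,C\varepsilon)$-thin set, $E$ is covered by at most $\theta^{-19}$ sets $T(R_\delta)$, where*
$$R_\delta=\{|x|\le\tfrac14,\ |y|\le\theta^4\delta\},\qquad\varepsilon^2\le\delta\le\theta/4 .$$
*Each $T$ is a chart that maps $B_1\cap\{|y|\le\delta/\theta\}$ into $E$ and satisfies $\ell/2\le|T'|\le2\ell$ on $B_1$, for some $\ell\in[\varepsilon,1]$.*

**Proof.** Let $d_E$ be the distance to the complement of $E$. The closed $2\varepsilon$-neighborhood of $\partial E$ is $(C,C\varepsilon)$-thin, so it suffices to cover $\{d_E>2\varepsilon\}$.

Consider the $O(\theta^{-6}\log(1/\theta))$ levels $\rho=\varepsilon(1+\theta^6)^j\le1$. Take a point $X$ to be covered and move it toward its nearest boundary point. This shows that $X$ is within $\theta^6\rho$ of $\Sigma_\rho=\{d_E=\rho\}$, for some level $\rho\le d_E(X)$.

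The set $\Sigma_\rho$ has bounded complexity and empty interior. Outside a set $Z$ of at most $C$ points, it consists of at most $C$ graphs over one of the axes, with slope at most one and endpoints in $Z$. Enlarge $Z$ so that Lemma 2 applies to these graphs with $i=1$.

Let $X_0=(x_0,\gamma(x_0))$ lie on such a graph, after a rotation by a right angle if necessary. Suppose that $\ell:=\theta\operatorname{dist}(X_0,Z)\ge\rho$. Let $\tilde\gamma$ be the Taylor polynomial of $\gamma$ of degree $m$ at $x_0$, and set
$$T(z)=x_0+\ell z+i\tilde\gamma(x_0+\ell z),\qquad\delta=\frac{\theta\rho}{4\ell}.$$
Then $\ell\le|T'(0)|\le\sqrt2\,\ell$ and $|T'-T'(0)|\le C\theta\ell$ on $B_1$, so $T$ is a chart. Also $|\gamma-\tilde\gamma|\le\varepsilon^{10}$ for $|x-x_0|\le\ell$.

The image of $B_1\cap\{|y|\le\delta/\theta\}$ is within $\rho/2+\varepsilon^{10}<\rho$ of $\Sigma_\rho$, so it lies in $E$. The set $T(R_\delta)$ contains the $\theta^6\rho$-neighborhood of the arc $|x-x_0|\le\ell/8$. The part of $\Sigma_\rho$ at distance at least $\rho/\theta$ from $Z$ is covered by $O(\theta^{-1}\log(1/\theta))$ such arcs.

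The remaining points at this level satisfy $d_E\ge\rho$ and are within $2\rho/\theta$ of $Z$. Choose a $\theta^5\rho/4$-net among them, with $O(\theta^{-12})$ points. At each net point $X_0$, take $T(z)=X_0+\rho z$, $\ell=\rho$ and $\delta=\theta/4$. □

We apply Lemma 6 to the sets
$$
E=K^*\cap\overline B_1\cap\{p_0\le p\le2p_0\},\qquad p_0=2^j\varepsilon\le C,\quad j\ge0. \tag{4}
$$
Fix one of the resulting pairs $(T,\delta)$, and put
$$q=p_T,\qquad q_0=p_0\ell^2/4,\qquad t=q_0\delta\in[\varepsilon^6,C\theta].$$
On $\{|x|\le\frac12,\ |y|\le\delta/\theta\}$ we have $q_0\le q\le32q_0$. By equivalence of norms,
$$
\text{the coefficients of }q(x,\delta y/\theta)\text{ are bounded by }Cq_0. \tag{5}
$$

Let $I_y$ denote integration in $y$ from $0$, and define the polynomial
$$W=\sum_{j\ge0}(-1)^jI_y^{2j+2}\partial_x^{2j}q .$$
Its coefficients are bounded by $C$. It satisfies $\Delta W=q$, and both $W$ and $\nabla W$ vanish on the real axis. By (5),
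$$
W_{yy}\ge q-Cq_0\delta^2\ge q_0/2\qquad\text{for }|x|\le\tfrac12,\ |y|\le\delta. \tag{6}
$$

The obstruction to reflecting across a long strip comes from contact points outside the strip at which $\nabla W$ is small again. All such points near the strip belong to
$$\mathcal B=\{X\in T^{-1}(K^*):\ |x|\le\tfrac12,\ \delta\le|y|\le\tfrac12,\ |\nabla W(X)|\le\theta^2t\}.$$
The following lemma confines them to a few cones.

**Lemma 7.** *There is a nonempty set $Z\subset[-\frac12,\frac12]$ of at most $C\log(1/\theta)$ points such that $\operatorname{dist}(x,Z)\le\theta^{-3}|y|$ for all $(x,y)\in\mathcal B$.*

**Proof.** For $H=2^j\delta\le1/2$, the projection of $\mathcal B\cap\{H\le\pm y\le2H\}$ to the $x$-axis has at most $C$ components. It suffices to show that it contains no interval $I$ of length $\theta^{-3}H$, since we can then pick one point from each component. Replacing $T(z)$ by $T(-z)$ reduces this to the sign $+$.

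Suppose that $I$ exists. Choose a semialgebraic function $\gamma_1:I\to[H,2H]$ of bounded complexity with graph in $\mathcal B$. By Lemma 2, there is a subinterval of length $c|I|$ on which
$$|\gamma_1^{(j)}|\le CH|I|^{-j},\qquad j\le m+1 .$$
Let $x_1$ be its midpoint, let $\gamma$ be the Taylor polynomial of $\gamma_1$ of degree $m$ at $x_1$, and put $L=3H/\theta$. For $|x-x_1|\le L$,
$$|\gamma-\gamma_1|\le\varepsilon^{10},\quad|\gamma'|\le C\theta^3,\quad|\gamma''|\le C\theta^6/H,\quad|\nabla W(x,\gamma(x))|\le2\theta^2t .$$
The polynomial $M(x)=W(x,\gamma(x))$ thus satisfies $|M'|\le C\theta^2t$ on this interval. Integration and Markov's inequality give
$$|M-M(x_1)|\le C\theta tH,\qquad|M''|\le C\theta^3t/H .$$
There are two cases. In both, the polynomial $V$ below has degree at most $m_1$ and is bounded by $C\le1/\theta$ on the region considered.

(1) *Suppose that $M(x_1)\le tH/16$.* Take $V=W-ty/10$ on the region $0<y<\gamma(x)$. Then $\Delta V=q$, and $V=0$ on the bottom. On the top,
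$$V\le\big(\tfrac1{16}-\tfrac1{10}+C\theta\big)tH<0 .$$
By (6),
$$V(x_1,\delta/2)\ge\big(\tfrac1{16}-\tfrac1{20}\big)t\delta>\varepsilon^{20}.$$
This is a barrier at $(x_1,\delta/2)$. But $T$ maps that point into $E\subset K^*$, a contradiction.

(2) *Suppose that $M(x_1)>tH/16$.* Put $e=\theta tH$ and $\nu=y-\gamma(x)$. On the region $0<y<\gamma(x)+e$, take
$$V=W-M(x)+\frac t{100}\Big(\frac e2-\nu+\frac{\nu^2}{10H}\Big).$$
Then
$$\Delta V-q\ge\frac t{500H}-|M''|-Ct|\gamma''|>0 .$$
On the bottom we have $W=0$ and $|\nu|\le3H$, so
$$V\le\big(-\tfrac1{16}+\tfrac1{20}+C\theta\big)tH<0 .$$
On the top we have $\nu=e$ and $W-M\le2\theta^2te+Ce^2$, so
$$V\le\big(-\tfrac1{200}+C\theta\big)te<0 .$$
At $X_1=(x_1,\gamma_1(x_1))$ we have $V=te/200>\varepsilon^{20}$. This is a barrier at $X_1\in\mathcal B$, again a contradiction. □

We now use the following reflection theorem of Alexander [21]. *If $\mathcal A$ is a closed, pure one-dimensional analytic subset of $\mathbb B\setminus\mathbb R^2$ that is invariant under complex conjugation, then its closure in $\mathbb B$ is analytic.*

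**Lemma 8.** *The part of the free boundary of $w\circ T$ that lies in $R_\delta$ is $(\theta^{-13},\theta^{-13}\varepsilon)$-thin.*

**Proof.** For real $x_0$ with $|x_0|\le1/4$, let
$$r=\max\{\delta,\ \tfrac12\theta^3\operatorname{dist}(x_0,Z)\}\le\theta .$$
The disc $B(x_0,r)$ misses $\mathcal B$. This is clear if $r=\delta$. Otherwise, a point of $\mathcal B$ in the disc would give $\operatorname{dist}(x_0,Z)\le r+\theta^{-3}r<2\theta^{-3}r$, by Lemma 7.

At most $\theta^{-4}$ of the intervals $|x-x_0|\le r/8$ suffice to cover $[-\frac14,\frac14]$. Fix one of them.

*The Schwarz function.* Define
$$\hat q(z,S)=q\Big(\frac{z+S}2,\frac{z-S}{2i}\Big),\qquad\Phi(z,S)=\int_z^S\hat q(z,\xi)\,d\xi .$$
Then $4\partial_zW=\Phi(z,\bar z)$, because the difference is holomorphic and vanishes on the real axis. Hence
$$\Psi=4\partial_z(W-w\circ T)$$
is holomorphic where $w\circ T>0$, and equals $\Phi(z,\bar z)$ on the contact set.

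By (5), $|\hat q/q(x_0,0)-1|\le C\theta$ when $|z-x_0|<r$ and $|S-z|\le\delta$. So $\Phi(z,\cdot)$ is injective on $|S-z|\le\delta$. By the contraction principle its image contains $B_{t/2}$. The inverse has the form $S=z+\Theta(z,\zeta)$, where $\Theta$ is holomorphic on $B(x_0,r)\times B_{t/2}$ and $|\Theta|\le\delta$.

On the open set $U=\{z\in B(x_0,r):|\Psi(z)|<\theta^2t\}$, put
$$S(z)=z+\Theta(z,\Psi(z)).$$
This function is continuous, and holomorphic off the contact set. A contact point $z\in U$ lies in $T^{-1}(K^*)$ and satisfies $|\nabla W|=|\Psi|/2<\theta^2t/2$. Since it is not in $\mathcal B$, it has $|y|<\delta$, and then $|y|\le\theta^2\delta$ by (6). Injectivity now gives
$$
S(z)=\bar z\quad\text{at every contact point of }U. \tag{7}
$$

*The analytic curve.* Let
$$\Xi(z)=\Big(\frac{z+S(z)-2x_0}r,\ \frac{z-S(z)}{i\theta^3\delta}\Big),\qquad\mathcal A_0=\big(\Xi(U)\cap\mathbb B\big)\setminus\mathbb R^2 .$$
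The point $\Xi(z)$ is real exactly when $S(z)=\bar z$. By (7), $\mathcal A_0$ is therefore locally an affine image of the graph of a holomorphic function.

If $|\Xi(z)|\le1$, then $|z-x_0|\le3r/4$ and $|\Psi(z)|\le C\theta^3t$. Such points form a compact subset of $U$, so $\mathcal A_0$ is closed in $\mathbb B\setminus\mathbb R^2$. At those of them that are not contact points, Cauchy's estimates for $\Theta$ give
$$|\Xi'|\le C\theta^{-3}\big(r^{-1}+t^{-1}|\Psi'|\big).$$
By Lemma 4, the area of $\mathcal A_0$ is at most $C\theta^{-6}\log(1/\theta)$.

Let $\mathcal A$ be the closure in $\mathbb B$ of the union of $\mathcal A_0$ and its conjugate. It is analytic by the reflection theorem. An analytic curve meets $\mathbb R^2$ in a set of zero area, so $\mathcal A$ has area at most $\theta^{-7}$.

*The free boundary.* Let $z\in R_\delta$ be a free boundary point with $|x-x_0|\le r/8$. Then $|\Psi(z)|\le C\theta^4t$. Thus $z\in U$ and
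$$
\Xi(z)=\Big(\frac{2(x-x_0)}r,\frac{2y}{\theta^3\delta}\Big)\in\tfrac12\mathbb B. \tag{8}
$$
Every neighborhood of $z$ contains an open set on which $S$ is holomorphic, and hence contains points at which $\Xi$ is not real. Therefore $\Xi(z)\in\mathcal A$.

Lemma 3(b), with $N=\theta^{-7}$ and $n=\lceil\theta^{-8}\rceil$, gives a normalized $G$ such that
$$|G|\le e^{-cn/\theta}\le(\varepsilon/4)^{2n}$$
at all the points (8). Apply Lemma 3(a), undo the affine map (8), and sum over the intervals. □

**Theorem 1.** *Let $k\ge1$ and $\eta>0$. Let $w$ be any solution in $B_3$ for any nonzero polynomial of degree at most $k$. Then, for every $\kappa\in(0,1)$, the set $\Gamma\cap\overline B_1$ is $(C\kappa^{-\eta},\kappa)$-thin. The constant $C$ depends only on $k$ and $\eta$.*

**Proof.** After multiplying $w$ by a positive constant, we may assume that $p$ is normalized. We may also assume that $\Gamma$ meets $\overline B_1$.

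By Lemma 5, $\Gamma\cap\overline B_1$ is covered by $\overline B_1\cap\{|p|\le\varepsilon\}$ and the $O(\log(1/\theta))$ sets (4). The first set is $(C,C\varepsilon^{1/(2k)})$-thin by Lemma 3(a). To the others we apply Lemmas 6 and 8. Our charts multiply areas, and degrees of curves, by at most $C$. Hence $\Gamma\cap\overline B_1$ is
$$\big(\theta^{-33},\ \theta^{A/(2k)-33}\big)\text{-thin}.$$
Choose $A$ with $A/(2k)\ge33+33/\eta$, and take $\theta=\kappa^{\eta/33}$. This proves the claim for small $\kappa$. The remaining values follow by enlarging $C$. □

### 2.4. Local approximation error

**Lemma 9.** *Let $w$ be a solution in $B_3$ for a polynomial $p$ of degree at most $k$, with $|w|,|p|\le1$. For $\eta>0$ and $b\ge2$, there is a circuit with at most $C2^{\eta b}$ gates and depth at most $Cb^C$ that computes $w$ to within $2^{-b}$ on $B_{1/2}\cap2^{-b}\mathbb Z^2$. Here $C=C(k,\eta)$.*

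**Proof.** Choose a polynomial $P$ of degree at most $k+2$, with bounded coefficients, such that $\Delta P=p$. In $B_1$,
$$w(X)=P(X)+\mathcal H(X)-\frac1{2\pi}\int_{K\cap B_1}p(Y)\log|X-Y|\,dY,$$
where $\mathcal H$ is harmonic and bounded by $C$. A Taylor polynomial of degree $O(b)$ approximates $\mathcal H$ well enough on $B_{1/2}$. It remains to compute the integral when $p\ne0$.

Let $\kappa=c2^{-4b}$ and $0<\eta'\le1/16$. By Theorem 1, $K\cap\overline B_1$ differs by area at most $\kappa$ from a set $K'\subset\overline B_1$ whose boundary lies in an algebraic curve of degree $J\le C\kappa^{-\eta'}$. By cylindrical decomposition, the integral over $K'$ is a signed sum of $O(J^3)$ integrals
$$
\int_I\int_0^{\gamma(x)}p(x,y)\log|X-(x,y)|\,dy\,dx, \tag{9}
$$
where $|\gamma|\le1$ and the graph of $\gamma$ lies in that curve.

Apply Lemma 2 with $i=0$ and a fixed $m\ge1/\eta'$. Discard the points of $I$ within $\kappa$ of $Z$. Divide the rest into $O(J^2\kappa^{-\eta'}b)$ intervals, on each of which $\gamma$ is within $C\kappa$ of a Taylor polynomial of degree $m$. Round all endpoints and coefficients to $O(b)$ digits.

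By the Cauchy–Schwarz inequality, the total error is at most $CJ^4\kappa^{1/2}\le C\kappa^{1/4}$. We are left with $O(\kappa^{-6\eta'}b)$ integrals (9) in which $\gamma$ is a polynomial of bounded degree.

Each of these can be evaluated to $O(b)$ digits in time polynomial in $b$. To see this, expand $p(Y)=\sum_jp_j(Y-X)$ into homogeneous parts. The integrand is the divergence of
$$(Y-X)\sum_j\frac{p_j(Y-X)}{j+2}\Big(\log|Y-X|-\frac1{j+2}\Big).$$
So (9) reduces to integrals in one variable of polynomials and of expressions $q_1\log q_2$, where $q_1,q_2$ are polynomials of bounded degree with rational coefficients. The roots $\xi$ of $q_2$ can be approximated in polynomial time [22]. The integral $\int q_1(t)\log|t-\xi|\,dt$ is an elementary, Hölder continuous function of $\xi$.

A polynomial-time computation is realized by a circuit of polynomial size [23]. We evaluate all the integrals in parallel and add them along a binary tree. Taking $c$ and $\eta'$ small proves the lemma. □

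### 2.5. Main theorem

**Theorem 2.** *Let $s>2$ be a noninteger, $\eta>0$ and $\Omega'\Subset\Omega\subset\mathbb R^2$. Let $u$ be a bounded solution of (1), with $f\in C^{s-2}(\overline\Omega)$ and $g\in C^s(\overline\Omega)$. For every $n\ge2$ there is a ReLU³ network $u_n$ with*
$$
\text{size}\le Cn^{1+\eta},\qquad\text{depth}\le C(\log 2n)^C, \tag{10}
$$
*and with rational weights of $O(\log n)$ digits, such that*
$$\|u-u_n\|_{H^1(\Omega')}\le Cn^{-(s-1)/2},\qquad\|u-u_n\|_{L^\infty(\Omega')}\le Cn^{-s/2}.$$
*The constants depend only on $s,\eta,\Omega',\Omega$ and on bounds for $\|f\|_{C^{s-2}}$, $\|g\|_{C^s}$ and $\|u\|_\infty$.*

*If $\partial\Omega$ and $h$ are of class $C^s$ and $g<h$ on $\partial\Omega$, the same holds with $\Omega'=\Omega$ and constants depending on the data.*

**Proof.** We may assume that $\Omega\subset[0,1]^2$ and that $n$ is large. Let $\delta\asymp n^{-1/2}$ be a power of two. Let $\chi_i$ be the tensor product cubic B-splines, centered at points $X_i\in\delta\mathbb Z^2$, whose supports meet $\Omega'$. There are $O(n)$ of them, and they sum to one on $\Omega'$.

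Let $p_i$ and $g_i$ be the Taylor polynomials of $\lambda$ and $g$ at $X_i$, of degrees $\lfloor s\rfloor-2$ and $\lfloor s\rfloor$. Let $w_i$ be the solution for $p_i$ in $D_i=B(X_i,24\delta)$ with boundary values $w$. On $D_i$ we have $|\lambda-p_i|\le C\delta^{s-2}$. The comparison principle, and the sum of the two variational inequalities, give
$$\|w-w_i\|_{L^\infty(D_i)}\le C\delta^s,\qquad\int_{D_i}|\nabla(w-w_i)|^2\le\int_{D_i}|\lambda-p_i||w-w_i|\le C\delta^{2s}.$$
The discs have bounded overlap. Hence $v=\sum_i\chi_i(g_i+w_i)$ satisfies
$$\|u-v\|_{L^\infty(\Omega')}\le C\delta^s,\qquad\|u-v\|_{H^1(\Omega')}\le C\delta^{s-1}.$$
Since $w_i$ and $\Delta w_i$ are bounded, interior estimates give $\|v\|_{C^{1,1/2}(\mathbb R^2)}\le C\delta^{-2}$.

Choose a power of two $\tau\asymp\delta^{2s+4}$. Apply Lemma 9, with a sufficiently small exponent, to a fixed multiple of each function $w_i(X_i+8\delta\,\cdot)$. Note that the support of $\chi_i$ corresponds to a subset of $B_{1/2}$. Running these circuits in parallel, we compute $v$ to within $\tau^2$ on the grid $\tau\mathbb Z^2$, with $O(n^{1+\eta/2})$ gates and polylogarithmic depth. Lemma 1 then gives a network that satisfies (10) and $\|v-u_n\|_{C^1([0,1]^2)}\le C\delta^s$.

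Under the boundary hypotheses, $u>g$ near $\partial\Omega$. By Schauder theory, $u$ is of class $C^s$ there, up to the boundary. Extend $u$ and $g$ across $\partial\Omega$ in $C^s$, and put $f=-\Delta u$ outside $\Omega$. The first part now applies in a slightly larger domain. □

For $C^\infty$ data, the error therefore decays faster than every power of the size. Minimizers of the loss (2) inherit this property.

**Corollary 1.** *Assume the boundary hypotheses of Theorem 2. Let $\mathcal P_n$ be the class of networks that satisfy (10), and let $\alpha=\beta=n^{s/2}$. If $v\in\mathcal P_n$ and $\mathcal L(v)\le\inf_{\mathcal P_n}\mathcal L+n^{-s/2}$, then*
$$\|v-u\|_{H^1(\Omega)}\le Cn^{-s/4}.$$

**Proof.** Let $\mu=\lambda\chi_K\ge0$. For any $v\in H^1(\Omega)$, with $e=v-u$, integration by parts gives
$$\mathcal L(v)-\mathcal L(u)=\frac12\int_\Omega|\nabla e|^2+\int_\Omega\big(\mu e+\alpha[g-v]_+^2\big)+\int_{\partial\Omega}\big(e\,\partial_{\mathbf n}u+\beta e^2\big).$$
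For $v=u_n$ this is at most $Cn^{-s/2}$, since $[g-v]_+\le|e|$. For general $v$ we have $e\ge-[g-v]_+$ on $K$, so the right-hand side is at least
$$\tfrac12\|\nabla e\|_{L^2(\Omega)}^2+\tfrac\beta2\|e\|_{L^2(\partial\Omega)}^2-C/\alpha-C/\beta .$$
Friedrichs' inequality completes the proof. □

**Remark.** These results concern the approximation error and the exact loss. They do not bound the statistical or optimization errors of [1], and we do not claim that the exponent in Corollary 1 is sharp.

## 3. Examples

Both examples use $\Omega=B_{10}$, $f=0$ and $g=-|X|^2/4$. Let
$$w_0(X)=\begin{cases}0,&|X|\le1,\\[2pt] \frac14(|X|^2-1)-\frac12\log|X|,&|X|>1.\end{cases}$$
For $a\in[-\pi,\pi]^2$, the function $u_a=g+w_0(\cdot-a)$ solves (1) with analytic boundary values $h>g$. It satisfies $-\Delta u_a=\chi_{B(a,1)}$.

**Example 1 (linear spaces have a ceiling).** *Every $n$-dimensional space $V\subset H^1(\Omega)$ satisfies*
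$$\sup_a\operatorname{dist}_{H^1}(u_a,V)\ge cn^{-3/4}.$$

Apply $-\Delta$, multiply by a cutoff equal to one on $B_6$, and periodize. This maps $H^1(\Omega)$ boundedly into $H^{-1}(\mathbb R^2/2\pi\mathbb Z^2)$, and it sends the functions $u_a$ to all the translates of $\chi_{B_1}$.

Let $e_k$ be the orthonormal Fourier basis of that space, and let $c_k$ be the coefficients of $\chi_{B_1}$. Let $\Pi$ be the orthogonal projection onto the image of $V$. The mean over $a$ of the squared distance to this image is
$$\sum_k|c_k|^2\big(1-\|\Pi e_k\|^2\big),\qquad\text{where }\sum_k\|\Pi e_k\|^2\le n .$$
We have $|c_k|\asymp|J_1(|k|)|\,|k|^{-2}$ for $k\neq0$. By the asymptotics of the Bessel function $J_1$, at least $2n$ frequencies with $|k|\le C\sqrt n$ satisfy $|c_k|\ge cn^{-5/4}$. The mean is therefore at least $cn^{-3/2}$.

**Example 2 (the rate in Theorem 2 is optimal).** *For $n,\mathcal D\ge2$ there is $\varphi$ with $\|\varphi\|_{C^s}\le1$ and the following property. The solution for the obstacle $g+\varphi$ and the boundary values of $u_0$ has $H^1$ distance at least*
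$$c\big(n\mathcal D^2\log^2(n\mathcal D)\big)^{-(s-1)/2}$$
*from every network of size at most $n$ and depth at most $\mathcal D$, with arbitrary real weights.*

Let $X_1,\dots,X_M$ be the points of $\delta\mathbb Z^2\cap B_{1/2}$. Let $\psi\in C_c^\infty(B_{1/4})$ equal one on $B_{1/8}$. For $\varsigma\in\{\pm1\}^M$, set
$$\varphi_\varsigma=c_1\delta^s\sum_i\varsigma_i\psi\big((\cdot-X_i)/\delta\big).$$
For small $c_1$ we have $\|\varphi_\varsigma\|_{C^s}\le1$ and $|\Delta\varphi_\varsigma|\le1$. The solution for the obstacle $g+\varphi_\varsigma$ is then $u_0+\varphi_\varsigma$.

Suppose that each of these solutions is within $c_2\delta^{s-1}$, in $H^1$, of a network $v_\varsigma$. For $Y\in B_{\delta/8}$, consider the signs of
$$(v_\varsigma-u_0)(X_i+Y)-(v_\varsigma-u_0)\big(X_i+Y+(\delta/2,0)\big).$$
For the exact solution this difference is $c_1\delta^s\varsigma_i$. The squared errors in these differences, summed over $i$ and integrated over $Y$, are at most $c_2^2\delta^{2s}$.

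If $c_2$ is small, at most $M/20$ signs are therefore wrong on average over $Y$ and $\varsigma$. Hence, for some $Y$, at least half of the vectors $\varsigma$ are recovered with at most $M/10$ errors. The networks then produce at least $2^{M/2-1}$ sign patterns.

For a fixed architecture, the functions $\operatorname{sgn}(v(X)-v(X')-t)$ of $(X,X',t)$ form a class of VC dimension $O(n\mathcal D^2\log n)$ [24]. There are at most $(Cn)^{Cn}$ architectures. Sauer's lemma gives
$$M\le Cn\mathcal D^2\log n\,\log M .$$
This fails when $M\asymp\delta^{-2}$ is a large multiple of $n\mathcal D^2\log^2(n\mathcal D)$.

## 4. Conclusion

In the plane, the free boundary does not lower the approximation exponent of deep ReLU³ networks, even when the data are degenerate or $\Delta g+f$ changes sign. The reason is that each solution is locally close to a solution with polynomial data, whose contact set is described to accuracy $\kappa$ by $O(\kappa^{-\eta})$ numbers. We do not know whether the factor $n^\eta$ can be replaced by a power of $\log n$. The proof relies on complex analysis, and it leaves the corresponding question in higher dimensions open.
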